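# ReLo up to Sync: on the Decidability of Properties that Hold in Every Drawing of a Reo Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reo builds coordination protocols out of channels, and its Sync channel is an identity: appending a Sync to a channel does not change the connector. The dynamic logic ReLo of Grilo and Lopes moves data by one channel per step, so a ReLo formula may hold in one drawing of a connector and fail in another. This work asks whether one can decide that a formula holds in all drawings obtained by appending Syncs, when the initial data are placed at input ports. For formulae $\langle t,\pi^\star\rangle\beta$ with $\beta$ propositional, the problem is undecidable even if Sync is the only channel. For safety formulae $[t,\pi^\star]\beta$, it is undecidable as soon as any one of LossySync, SyncDrain and AsyncDrain is added to Sync. Safety in all drawings is decidable for circuits built from the other six canonical connectors, provided that no Transform with a constant function lies on a cycle.

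## 1 Introduction

Component-based development separates the components of a system from the glue code that coordinates them. Reo [2] describes this glue code as a circuit of channels. One connector can be drawn as many different circuits, most simply because Sync is an identity for composition. A channel followed by a Sync, with the joint hidden, behaves as the channel alone [3].

ReLo, proposed by Grilo and Lopes [10], is a dynamic logic whose programs are Reo circuits. Its transition function lets a datum cross one channel in each step, and its iteration operator repeats that step. A Sync therefore acts as a unit delay, and the verdict of ReLo may depend on the drawing. This already happens for the Sequencer, the running example of [10] (Example 1).

Call a formula *robust* if it holds however many Syncs are appended to the channels of the circuit. This work asks whether robustness is decidable. Initial data are placed at input ports throughout, and $\beta$ stands for a propositional formula.

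- Robustness of $\langle t,\pi^\star\rangle\beta$ is undecidable for circuits of Syncs with a single initial datum (Theorem 1). For one fixed such circuit, the robust ReLo formulae are not recursively enumerable (Corollary 1).
- Robustness of $[t,\pi^\star]\beta$ is decidable for circuits of Sync, FIFO, Filter, Transform, Merger and Replicator in which no constant Transform lies on a cycle (Theorem 2).
- Each of the three remaining canonical connectors, together with Sync alone, makes robustness of $[t,\pi^\star]\beta$ undecidable (Theorem 3).

Section 2 reviews related work, and Section 3 fixes the semantics and recalls some arithmetic. Section 4 defines robustness and proves the results. Section 5 lists what remains open.

## 2 Related Work

Reo has many formal semantics, surveyed by Jongmans and Arbab [12]. In Constraint Automata [3], data cross a whole chain of Syncs in one transition, so the present question does not arise. Grilo and Lopes [10] study an axiomatization of ReLo and do not consider changes of drawing. To our knowledge, robustness has not been studied for this logic.

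Tolerance to extra delay is a familiar concern in hardware. Latency-insensitive design [7] achieves it by construction, and slack elasticity [15] gives conditions under which buffering can be added safely. Clarisó and Cortadella [8] compute linear constraints on symbolic delays that suffice for the correctness of a timed circuit.

The closest decidability results concern parametric automata, starting with Alur et al. [1]. Bruyère and Raskin [6] encode divisibility by a loop of unknown duration, and deduce that parametric TCTL is undecidable over automata with one parametric clock. Göller et al. [9] prove that the logic EF is undecidable over parametric one-counter automata. Haase et al. [11] decide reachability for such automata through the existential theory of addition and divisibility. Theorem 1 follows the style of these undecidability proofs, and the last step of Theorem 2 uses divisibility as in [11]. The perturbation in Lemma 4 is related to the retiming of Leiserson and Saxe [13].

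Those automata may use a parameter several times, and they can test a clock or a counter. In a drawing, each channel has its own independent delay, and a safety violation is observed at a single instant. The main work in Theorem 3 is to impose arithmetic on the delays under these limitations.

## 3 Background

### 3.1 Reo Circuits in ReLo

**Definition 1 (Circuits and markings).** A *circuit* $\pi$ has finitely many ports and connectors. A port may be shared by any number of connectors.

- A *flow channel* leads from one port to another. It is a Sync, a LossySync, a FIFO with its buffer, a Filter with a predicate on $\{0,1\}$, or a Transform with a function $\{0,1\}\to\{0,1\}$.
- A *drain* joins two ports, called its ends. It is a SyncDrain or an AsyncDrain.

As in the function $parse$ of [10], a Merger or a Replicator is a pair of Syncs with a common port. An *input port* is a port that no flow channel enters.

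A *marking* gives each port and buffer a content in $\{0,1,\bot\}$, where $\bot$ means empty. It is *initial* if only input ports are occupied.

**Definition 2 (Step).** A port is *blocked* if it is an end of a SyncDrain with exactly one occupied end, or of an AsyncDrain with two occupied ends. Every unblocked port $A$ holding a value $c$ makes an offer through each flow channel from $A$ to a port $B$:

- a Sync offers $c$ to $B$;
- a Filter offers $c$ to $B$ if $c$ satisfies its predicate;
- a Transform with function $f$ offers $f(c)$ to $B$;
- a LossySync offers $c$ either to $B$ or back to $A$, nondeterministically;
- a FIFO offers $c$ to its buffer.

Every occupied buffer offers its value to the sink of its FIFO. In the next marking, each port and buffer holds one of the values offered to it, chosen nondeterministically, and is empty if there is none. A *run* is an infinite sequence of steps, starting at time $0$.

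This is the relation $f_{ReLo}$ of [10], whose text admits more than one reading at three points. We let drains test only the presence of data. We let them stop the channels that leave their ends, as in the example Sync2Drain of [10]. We let a FIFO emit and accept in the same step, although no run constructed below does so.

Formulae are evaluated in the model of the circuit, whose states are the markings and whose relation is the step. The proposition $Ac$ says that port $A$ holds $c$, and $A$ abbreviates $A0\lor A1$. For propositional $\beta$, the *safety formula* $[t,\pi^\star]\beta$ says that every marking reachable from $t$ satisfies $\beta$. The *possibility formula* $\langle t,\pi^\star\rangle\beta$ says that some such marking does.

### 3.2 Arithmetic

A *product system* is a finite set of equations $x=1$, $x+y=z$ and $xy=z$. An *lcm system* is a finite set of equations $x+y=z$ and $\mathrm{lcm}(x,y)=z$, with a distinguished unknown $u$, that contains $\mathrm{lcm}(u,x)=x$ for every unknown $x$. Unknowns range over the positive integers. The solutions of an lcm system are thus the positive integer multiples of its solutions with $u=1$.

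We use three classical results.

- Every recursively enumerable set of positive integers is the set of values of one unknown in the solutions of some product system [16].
- The vectors of letter counts of a regular language form an effectively computable finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$ [17].
- The existential theory of $(\mathbb N,0,1,+,\le,\mid)$ is decidable [5, 14].

The next lemma uses an idea of J. Robinson [18].

**Lemma 1.** *A product system can be effectively turned into an lcm system whose solutions with $u=1$ project onto the solutions of the former. Solvability is $\Sigma^0_1$-complete for both kinds of systems.*

*Proof.* Let $u$ play the role of $1$. With auxiliary unknowns, express squares by $\mathrm{lcm}(x,x+1)=x^2+x$ and products by $(x+y)^2=x^2+2xy+y^2$. The second claim follows from [16]. ∎

## 4 Robustness in ReLo

**Definition 3 (Drawing).** A *drawing* of $\pi$ is obtained by inserting a possibly empty chain of Syncs, with new ports, between each flow channel and its sink. The *delay* $d_e$ of a flow channel $e$ is the number of steps needed to cross $e$ and its chain. It can be any integer $d_e\ge1$, or $d_e\geq 2$ for a FIFO. The drawing is denoted by $\pi^d$.

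**Definition 4 (Robustness).** Let $t$ be an initial marking of $\pi$. A formula about $\pi$, $t$ and the ports of $\pi$ is *robust* if it holds whenever $\pi$ is replaced by one of its drawings.

**Example 1.** The Sequencer has FIFOs from $X$ to $Y$, from $Y$ to $W$ and from $W$ to $Z$, and Syncs $Z\to X$, $Y\to A$, $W\to B$ and $Z\to C$. Feed $X$ by a Sync from an input port holding $1$. The ports $A$, $B$, $C$ are first occupied at times $4$, $6$, $8$, and then with period $7$. Hence
$$[t,\pi^\star]\neg(A1\land B1\land C1)$$
holds. This is the iterated version of a property considered in [10].

Now append four Syncs to $Y\to A$ and two to $W\to B$. All three ports hold $1$ at time $8$, so the formula is not robust. In contrast, $[t,\pi^\star]\neg(Y\land W)$ is robust, since the ring never holds more than one datum.

Each drawing has finitely many markings, so robustness is in $\Pi^0_1$.

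Our constructions use *wires*. A wire $A\Rightarrow B$ consists of two Syncs in series through a private port. Its delay can be any integer that is at least $2$. Parallel wires and loops $A\Rightarrow A$ are allowed. A *pulse* of a port is a time at which it is occupied.

### 4.1 Possibility

Given an lcm system, we build a circuit $\pi$ with one input port $I$, which holds $1$ in $t$. Its other ports are as follows.

- A port $O$ and, for each unknown $x$, a port $M_x$. Each has one wire from $I$.
- For each unknown $x$, ports $C_x,D_x,E_x$. Each has one wire from $I$ and one loop.
- For each equation $x+y=z$, and again for its mirror image $y+x=z$, a port $F$ with two wires from $I$ and a port $G$ with one wire from $F$.

Only one value occurs, so each drawing has a unique run. Let $\alpha$ be the conjunction of:

1. $C_x\leftrightarrow (O\lor D_x)$, $\neg(O\land D_x)$, $D_x\leftrightarrow (M_x\lor E_x)$ and $\neg(M_x\land E_x)$, for each unknown $x$;
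2. $F\leftrightarrow (O\lor M_x)$ and $G\leftrightarrow (M_y\lor M_z)$, for each equation $x+y=z$ and likewise for its mirror image;
3. $C_z\leftrightarrow (C_x\land C_y)$, for each equation $\mathrm{lcm}(x,y)=z$.

Write $\hat x$ for the delay of the loop at $C_x$.

**Lemma 2.** *If $\alpha$ holds at all times in a drawing, then the numbers $\hat x$ solve the system. Every solution in even numbers arises in this way.*

*Proof.* Let $o$ be the unique pulse of $O$. The pulses of each of $C_x$, $D_x$ and $E_x$ form an infinite arithmetic progression. By (1), $D_x$ is $C_x$ without the element $o$. So $o$ is the first element of $C_x$, and $C_x$ has the pulses $o+\hat x\mathbb N$. In the same way, the pulse of $M_x$ is the first element of $D_x$, namely $o+\hat x$.

Now (3) says that $\hat z=\mathrm{lcm}(\hat x,\hat y)$. The pulses of $G$ are a translate of those of $F$, so (2) gives $|\hat z-\hat y|=\hat x$ and $|\hat z-\hat x|=\hat y$. If $\hat z\ne\hat x+\hat y$, then $\hat z=\hat y-\hat x=\hat x-\hat y$, contradicting $\hat z>0$.

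Conversely, take a solution in even numbers. Give the loops at $C_x,D_x,E_x$ delay $x$, and the wires from $I$ to $O,M_x,C_x,D_x,E_x$ the delays $2,\ 2+x,\ 2,\ 2+x,\ 2+2x$. For $x+y=z$, give the wires into $F$ delays $2$ and $2+x$, and the wire into $G$ delay $y$. Then $\alpha$ always holds. ∎

**Theorem 1.** *Robustness of possibility formulae is $\Pi^0_1$-complete, even for circuits of Syncs with one initial datum.*

*Proof.* By Lemma 2, $\langle t,\pi^\star\rangle\neg\alpha$ is robust if and only if the system has no solution. Apply Lemma 1. ∎

**Corollary 1.** *There are a fixed circuit of Syncs and a fixed initial marking whose robust formulae are not recursively enumerable. No effective proof system derives exactly these formulae.*

*Proof.* Let $\mathcal K$ be a recursively enumerable, undecidable set of positive integers. Take an lcm system that has a solution with $u=1$ and $x=n$ exactly when $n\in\mathcal K$. Write $\langle\pi\rangle$ for one step from the current marking. The formula
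$$\langle t,\pi^\star\rangle\neg\alpha\ \lor\ [t,\pi^\star]\neg\bigl(O\land\langle\pi\rangle^{2}M_u\land\langle\pi\rangle^{2n}M_x\bigr)$$
fails in a drawing exactly when $\alpha$ always holds, $\hat u=2$ and $\hat x=2n$. It is therefore robust if and only if $n\notin\mathcal K$. ∎

### 4.2 Safety of Plain Circuits

**Definition 5 (Plain circuit).** A circuit is *plain* if it has no LossySync and no drain, and no Transform with a constant function lies on a directed cycle of flow channels.

Fix a plain circuit with set of flow channels $E$, and an initial marking $t$.

**Definition 6 (Route).** A *route* is a walk along flow channels that starts at a port occupied in $t$, such that the datum of that port, transformed along the way, passes every Filter on the walk. Its *value* is the datum that arrives. Its *vector* $v\in\mathbb N^E$ counts the uses of each channel, and its *length* under delays $d$ is $v\cdot d$.

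If a port of $\pi$ holds $c$ at time $\tau$ in a run of $\pi^d$, then tracing the datum backwards gives a route to that port with value $c$ and length $\tau$.

**Lemma 3.** *Two routes with the same vector and the same last port have the same value.*

*Proof.* This is clear for empty routes. A nonempty route uses exactly one channel that leaves an input port, so its vector determines its initial datum.

A constant Transform $e$ lies on no cycle. It is thus used at most once, and the channels used after it are exactly the used channels that are reachable from its sink. So the vector determines the last constant Transform, if there is one, and how often each channel is used after it. The other Transforms are identities or negations, and these commute. ∎

An *observation* $\omega$ gives each port of $\pi$ a content in $\{0,1,\bot\}$. It is *realizable* if it occurs at some time $T\ge1$ in some run of some drawing. The next lemma shows that competition at mergers and the requirement that ports be empty can both be ignored.

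**Lemma 4 (Perturbation).** *Let $\mathcal O$ be the set of ports $p$ with $\omega(p)\neq\bot$. Then $\omega$ is realizable if and only if there are positive integers $(d_e)_{e\in E}$ and $T$ such that each $p\in\mathcal O$ is the last port of a route with value $\omega(p)$ and length $T$.*

*Proof.* Necessity follows by tracing backwards. For sufficiency, fix such routes, with vectors $v_p$, for delays $d^0$ and time $T^0$. Since $T^0>0$, no port of $\mathcal O$ is an input port. Consider the rational subspace
$$V=\{(d,T)\in\mathbb R^E\times\mathbb R \;:\; v_p\cdot d=T\text{ for all }p\in\mathcal O\}$$
and the nonzero linear forms

1. $v\cdot d-T$, where $v$ is the vector of a route that ends outside $\mathcal O$;
2. $(v-v')\cdot d$, where $v\neq v'$ are the vectors of two routes with the same last port.

We claim that none of these forms vanishes identically on $V$. Otherwise it equals $\sum_{p}\lambda_p(v_p\cdot d-T)$ for some reals $\lambda_p$. For $q\in\mathcal O$ put
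$$\partial_q(v)=\sum_{e\text{ enters }q}v_e-\sum_{e\text{ leaves }q}v_e .$$
No route starts at $q$. So $\partial_q$ is $1$ on the vectors of routes that end at $q$, and $0$ on the vectors of all other routes. Comparing the coefficients of $d$ and applying $\partial_q$ gives $\lambda_q=0$ in both cases. The form is then zero, a contradiction.

Let $U$ be the set of points of $V$ with all $d_e>1/2$ and $0<T<2T^0$. It is open in $V$ and contains $(d^0,T^0)$. At any point of $U$, a route of length at most $T$ uses fewer than $4T^0$ channels. Such routes give finitely many forms, so $U$ has a rational point at which none of them vanishes. Scale this point to a point $(d,T)$ with even integer coordinates, and consider the drawing $\pi^d$.

By (1), every port of $\pi$ outside $\mathcal O$ is empty at time $T$, in every run. By (2), two prefixes of the fixed routes that reach the same port at the same time have the same vector. By Lemma 3 they have the same value. We may therefore resolve every choice in favour of these prefixes. By induction on time, each prefix delivers its value to its last port. In particular, each $p\in\mathcal O$ holds $\omega(p)$ at time $T$. ∎

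**Theorem 2.** *Robustness of safety formulae is decidable for plain circuits.*

*Proof.* The formula $[t,\pi^\star]\beta$ is robust if and only if $t$ satisfies $\beta$ and none of the finitely many observations that violate $\beta$ is realizable.

The routes with a given last port and value form a regular language over $E$. Their vectors form a computable finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$. Such a set contains a vector of length $T$ if and only if
$$\exists y_1,\dots,y_r\in\mathbb N:\quad T=v_0\cdot d+y_1+\dots+y_r\ \land\ \bigwedge_{j=1}^r (v_j\cdot d)\mid y_j .$$
The condition of Lemma 4 is thus an existential sentence of $(\mathbb N,0,1,+,\le,\mid)$, which can be decided [5, 14]. ∎

### 4.3 Experiments

The three remaining reductions share the following tools, which need only Syncs.

**Definition 7 (Experiment).** An *experiment* consists of a circuit, an initial marking, a conjunction $\chi$ of propositions called the *final condition*, and finitely many *tests* $(Q,w)$. Here $Q$ is a port that is not an end of a drain, and $w$ is a word over $\{0,1,\bot\}$ that begins with $0$ or $1$.

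A *success* is a drawing, a run and a time $T$ such that $\chi$ holds at $T$ and, for each test, $w$ is a subsequence of the contents of $Q$ at times $0,\dots,T-1$. The subsequence need not be contiguous.

**Lemma 5.** *By adding Syncs to an experiment, one can effectively obtain a safety formula that is robust if and only if the experiment has no success.*

*Proof.* For each test $(Q,w)$ with $|w|=m$, add a chain of Syncs $Q\to Q_1\to\dots\to Q_m$ with new ports. This does not affect the rest of the circuit. At time $T$, the port $Q_i$ holds what $Q$ held at time $T-\Delta_i$, and is empty if that time is negative. The integers $0<\Delta_1<\dots<\Delta_m$ are chosen freely by the drawing.

Let $\psi$ say that $\chi$ holds and that $Q_m,\dots,Q_1$ spell $w$, for every test. Since $w$ begins with a value, $\psi$ implies $T\ge\Delta_m$. Take $[t,\pi^\star]\neg\psi$. ∎

All our experiments have input ports $I_0$ and $I_1$, holding $0$ and $1$. When *constructing* a success we allow positive rational delays and rational times, and at the end multiply them by twice a common denominator. When *analysing* a success, all times are integers.

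A *gadget* is a part of an experiment that receives wires from given ports, none of them an end of a drain, and sends nothing back. It *forces* a condition if that condition holds in every success. It *accepts* a behaviour of the given ports if, for every sufficiently large $T$, its delays and choices can be fixed so that its tests and its part of $\chi$ are satisfied at $T$. Gadgets attached to the same ports do not interact.

**Definition 8 (Ruler).** For $c\in\{0,1\}$, a *$c$-ruler with $m$ marks* is a port with $m$ wires from $I_c$ and the test $c^m$. In a success it has exactly $m$ pulses $r_1<\dots<r_m$, its *marks*. The numbers $r_j-r_i$ with $i<j$ are its *distances*. A *variable* is a $0$-ruler with two marks, and we identify it with its distance.

Write $U\oplus V$ for a new port with one wire from $U$ and one from $V$. It superimposes the pulses of $U$ and $V$ with an arbitrary relative shift.

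**Lemma 6 (Inequalities).** *For distances $\alpha_1,\dots,\alpha_p,\alpha'_1,\dots,\alpha'_q$ on any rulers, with $p,q\ge1$ and repetitions allowed, there is a gadget of Syncs that forces $\sum\alpha_i<\sum\alpha'_j$ and accepts whenever this inequality holds.*

*Proof.* First let $U$ be a $c$-ruler with marks $r_1,\dots,r_m$, and $V$ a $\bar c$-ruler with marks $s_1,\dots,s_n$, where $\bar c=1-c$. To obtain $r_j-r_i<s_l-s_k$, put the two tests
$$\bar c^{\,k}\,c^{\,m-i+1}\qquad\text{and}\qquad c^{\,j}\,\bar c^{\,n-l+1}$$
on $U\oplus V$. If $\sigma$ is the relative shift, they force $s_k+\sigma<r_i$ and $r_j<s_l+\sigma$, which give the inequality. Conversely, if the inequality holds, these two conditions define a nonempty open interval of shifts. Any shift in it for which no two marks coincide passes both tests.

Distances on rulers of the same value are compared through a new two-mark ruler of the other value. For sums, add a ruler with $p+1$ marks whose $i$-th consecutive distance exceeds $\alpha_i$, and a ruler with $q+1$ marks whose $j$-th consecutive distance is less than $\alpha'_j$. Require the total length of the first to be less than that of the second. ∎

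From now on we freely impose strict homogeneous linear inequalities with rational coefficients on distances.

### 4.4 Drains

A *divisibility gadget* on variables $x_0,x_1,z$ is a gadget that forces $z\mid\mathrm{lcm}(x_0,x_1)$ and accepts all positive integers with this property. We build one from each kind of drain.

Both constructions use two loops, with periods $a_0$ and $a_1$, and force
$$a_0\mid x_0,\quad a_0\mid z,\quad a_1\mid x_1,\quad a_1\mid z,\quad \mathrm{lcm}(a_0,a_1)>z/2. \tag{$*$}$$
This suffices, as it gives $z=\mathrm{lcm}(a_0,a_1)$, which divides $\mathrm{lcm}(x_0,x_1)$. For acceptance we use the following periods.

**Lemma 7.** *If $z\mid\mathrm{lcm}(x_0,x_1)$, there are positive rationals $a_0,a_1<z/4$ such that $x_i$ is an integer multiple of $a_i$, and $z$ is the least positive common multiple of $a_0$ and $a_1$.*

*Proof.* Let $g_i=\gcd(x_i,z)$, so that $\mathrm{lcm}(g_0,g_1)=z$. Put $a_i=g_i/N_i$ for distinct primes $N_0,N_1>4z$. If $ka_0=la_1$, then $kg_0N_1=lg_1N_0$, so $N_0\mid k$ and $N_1\mid l$. Hence the common multiples of $a_0,a_1$ are those of $g_0,g_1$. ∎

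In the first construction, two loops pass through one port and carry different values. The values can stay different only as long as the loops do not meet there.

**Lemma 8.** *There is a divisibility gadget of Syncs and SyncDrains.*

*Proof.* The *gate* $U\triangleright Z$ has wires $U\Rightarrow G$ and $Z\Rightarrow G'$ to new ports, a SyncDrain between $G$ and $G'$, and a wire from $G$ to a new output port. The output port is also denoted by $U\triangleright Z$. It repeats, with their values, those pulses of $U$ that meet a pulse of $Z$ under a fixed relative shift. Each output pulse is later than both pulses that cause it.

For a variable $x$, let $\mathrm{Fit}(x,Z)$ be the test $00$ on $x\triangleright Z$. It forces, and accepts, that $Z$ has two pulses at distance $x$.

*Construction.* Take new ports $P_0,P_1,M,K$. For $i=0,1$ add:

- wires $I_i\Rightarrow P_i$ and $P_i\Rightarrow M$;
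- the gate $R_i=M\triangleright P_i$, and a wire from $R_i\triangleright K$ back to $P_i$;
- the gate $Q_i=R_i\triangleright I_0$, with the one-letter test $i$;
- $\mathrm{Fit}(x_i,P_i)$ and $\mathrm{Fit}(z,P_i)$.

Add a wire from $Q_0\triangleright Q_1$ to $K$, a loop at $K$, and the test $1$ on $P_0$. Finally, add a ruler $N$ with three marks satisfying $r_3-r_2>z/2$, and the test $010$ on $M\triangleright N$.

*Forcing.* Since $P_0$ holds $1$ at some time, it receives a pulse through $R_0\triangleright K$. So $K$ has a first pulse $\kappa$. Before $\kappa$, each $P_i$ has only its initial pulse, which has value $i$.

The port $Q_i$ has at most one pulse, because $I_0$ has only one. This pulse precedes $\kappa$ and has value $i$. It therefore arises when the gate $R_i$ matches the initial pulse of $P_i$ with the copy of that same pulse in $M$. As the shift of a gate is fixed, $R_i$ reads $M$ exactly at the times at which $P_i$ writes to $M$.

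The value read returns to $P_i$ unless the gate $R_i\triangleright K$ stops it. Let $a_i$ be the duration of this round trip. The set $W_i$ of times at which $P_i$ writes to $M$ is then an initial segment of an arithmetic progression with difference $a_i$. The Fit tests give $a_i\mid x_i$ and $a_i\mid z$.

Until $W_0$ and $W_1$ meet, $P_i$ carries only the value $i$. Since $P_0$ eventually holds $1$, they have a first common element $\gamma$. Every value written after $\gamma$ equals the value of $M$ at $\gamma$. That value must be $1$, and $M$ never holds $0$ from $\gamma$ on.

The test $010$ gives times $\tau_1<\tau_2<\tau_3$ at which $M$ holds $0,1,0$, with $\tau_3-\tau_2>z/2$. Hence $\tau_3<\gamma$, $\tau_1\in W_0$ and $\tau_2\in W_1$. Put $L=\mathrm{lcm}(a_0,a_1)$. If $L\le\gamma-\tau_2$, then $\gamma-L\in W_0\cap W_1$, against the choice of $\gamma$. So $L>z/2$, and $(*)$ holds.

*Acceptance.* Take $a_0,a_1$ from Lemma 7 and a large $\gamma$. Let $W_1$ start at $\tau_2=\gamma-z+a_1$. Let $W_0$ start at the last time $\tau_1<\tau_2$ that is congruent to $\gamma$ modulo $a_0$. The first common element of the two progressions is $\gamma$, and $\tau_1<\tau_2<\tau_1+a_0$.

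Let each $R_i$ read $M$ when $P_i$ writes, and let $Q_i$ select the first pulse of $R_i$. Let $Q_0$ wait for $Q_1$ in the wire to their gate, and make the other wires on the way from $P_0,P_1$ to $K$ very short. Then $K$ starts just after $\tau_2$.

Put almost all of the period $a_i$ in the wire from $R_i$ to the gate $R_i\triangleright K$. The first data reach these gates just before $\tau_1+a_0$ and $\tau_2+a_1$, so we can let the first pulse of $K$ arrive earlier. Choose the loop at $K$ so that all other delays involved are multiples of its delay. These two gates then stop nothing.

Let $M$ choose $1$ at time $\gamma$. With $\tau_3=\gamma-a_0$ we have $\tau_3-\tau_2=z-a_0-a_1>z/2$, and all tests can be passed. ∎

An AsyncDrain only removes data, so it does not directly certify that two pulses coincide. The next construction uses two of them, and calibrates them by the final condition.

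**Lemma 9.** *There is a divisibility gadget of Syncs and AsyncDrains.*

*Proof.* Let $U$ be a $0$-ruler with $m$ marks and $Z$ a port. The *sampler* of $Z$ by $U$ has new ports $V,A,B,G,G',O$ and wires
$$U\Rightarrow V,\quad I_1\Rightarrow V,\quad V\Rightarrow A\Rightarrow O,\quad V\Rightarrow G\Rightarrow B,\quad Z\Rightarrow G'.$$
It has one AsyncDrain between $G$ and $G'$, and one between $A$ and $B$. Its test is $0^m$ on $O$, and its final condition is $A1\land B1$.

The port $V$ holds $1$ at most once. In a success it does so at some time $\nu$, and this datum reaches both $A$ and $B$ at time $T$. So the two branches from $V$ have equal delay, and the datum is not blocked at $G$.

The test shows that all $m$ marks of $U$ appear in $V$ before $\nu$ and pass $A$ unblocked. Their copies thus do not reach $B$, so they are blocked at $G$. Hence there is a shift $\sigma$ such that:

> $Z$ is occupied at $\tau+\sigma$ for each of the $m$ times $\tau<\nu$ at which $V$ holds $0$, and $Z$ is empty at $\nu+\sigma$.

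Conversely, suppose that $Z$ is occupied on a translate of the marks of $U$ and is empty at some later time. Align the wires into $V$, $G$ and $G'$ accordingly. For any large $T$, choose $V\Rightarrow A$ and $G\Rightarrow B$ so that the value $1$ arrives at $T$, and make $A\Rightarrow O$ short enough for all the $0$s to reach $O$ before $T$. So the sampler accepts.

We use two instances of the sampler.

- $\mathrm{Fit}(x,Z)$ is the sampler of $Z$ by the variable $x$. It forces that $Z$ has two pulses at distance $x$. It also accepts this, since the pulses constructed below are isolated in rational time.
- $\mathrm{Miss}(v,Z)$ is the sampler of $Z$ by a one-mark ruler, together with $\mathrm{Fit}(v,V)$ on its port $V$. As $V$ has just two pulses, it forces, and accepts, that $Z$ is occupied at some time and empty $v$ steps later.

*Construction.* Take new ports $P,R,D,D',F$, an AsyncDrain between $D$ and $D'$, and wires
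$$I_0\Rightarrow P\Rightarrow D\Rightarrow P,\qquad I_0\Rightarrow R\Rightarrow R,\qquad R\Rightarrow D'\Rightarrow F .$$
Take a new variable $v>z/2$. Add $\mathrm{Fit}(x_0,P)$, $\mathrm{Fit}(z,P)$, $\mathrm{Fit}(x_1,R)$, $\mathrm{Fit}(z,R)$, $\mathrm{Fit}(v,R)$ and $\mathrm{Miss}(v,F)$.

*Forcing.* Let $a_0$ be the delay of the cycle through $P$ and $D$, and $a_1$ that of the loop at $R$. The pulses of $D'$ form an infinite progression with difference $a_1$. Those of $D$ form a progression with difference $a_0$, which ends at the first common pulse $\gamma$ of $D$ and $D'$, if there is one. The port $F$ repeats all pulses of $D'$ except $\gamma$.

The Fit tests give the four divisibilities in $(*)$, and $a_1\mid v$. So $\mathrm{Miss}(v,F)$ shows that $\gamma$ exists and that $\gamma-v$ is a pulse of $D'$. By $\mathrm{Fit}(z,P)$, the pulses of $D$ start no later than $\gamma-z$.

The number $L=\mathrm{lcm}(a_0,a_1)$ divides $z$. If $L\le v$, then $\gamma-L$ would be an earlier common pulse. So $L>v>z/2$.

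*Acceptance.* Take $a_0,a_1$ from Lemma 7, $v=z-a_1$ and a large $\gamma$. Let $D'$ start at $\gamma-v$, and let $D$ start at $\gamma-\max(x_0,z)$. Their first common pulse is $\gamma$, and all the samplers accept. ∎

**Lemma 10.** *The existence of a success is $\Sigma^0_1$-hard for experiments of Syncs and SyncDrains, and for experiments of Syncs and AsyncDrains.*

*Proof.* Given an lcm system, take one variable for each unknown. For each equation $\mathrm{lcm}(x,y)=z$, add divisibility gadgets for
$$z\mid\mathrm{lcm}(x,y),\qquad x\mid\mathrm{lcm}(z,z),\qquad y\mid\mathrm{lcm}(z,z).$$
For each equation $x+y=z$, impose $|x+y-z|<u$.

In a success the lcm equations hold. In particular all variables are multiples of $u$, so the sums are exact. Conversely, every solution is accepted by all gadgets. ∎

### 4.5 LossySync

Without drains, the next reduction uses approximate measurements in place of exact coincidences. A LossySync can keep a port occupied for a whole interval of time, and tests can locate the ends of such intervals.

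A pulse $\tau$ of a port is a *right end* if $\tau+1$ is not a pulse, and a *left end* if $\tau-1$ is not a pulse. When constructing a success in rational time, the ends are the endpoints of the maximal intervals of pulses. Fix a variable $\varepsilon$, the *tolerance*.

**Lemma 11 (Locating ends).** *Let $Z$ be a port that never holds $1$. Let $\lambda_1=0,\lambda_2,\dots,\lambda_m$ be rational linear forms in the variables, each labelled "left" or "right". There is a gadget of Syncs that forces $Z$ to have ends $e_1<\dots<e_m$ of these kinds with*
$$|(e_j-e_i)-(\lambda_j-\lambda_i)|<\varepsilon\quad\text{for all }i,j.$$
*It accepts whenever $Z$ has such ends with $e_j-e_1=\lambda_j$.*

*Proof.* Take a $1$-ruler $N$ with $2m$ marks, and impose
$$\lambda_j-\varepsilon/2<r_{2j-1}-r_1,\qquad r_{2j}-r_1<\lambda_j+\varepsilon/2 .$$
On $Z\oplus N$ put the test $1w_11\;1w_21\cdots1w_m1$, where $w_j$ is $0\bot$ for a right end and $\bot0$ for a left end.

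The $2m$ letters $1$ must be the marks. So, after a common shift, each window $(r_{2j-1},r_{2j})$ contains an end of the required kind. For acceptance, put a very small window around each end, and let the marks win every merge. ∎

The next gadget works like a vernier scale. An interval passes through two loops of slightly different periods, so the gaps between its copies shrink at a constant rate. The position of a gap and its width then determine the same integer $k$.

**Lemma 12 (Vernier).** *For variables $g,h,x,y$ there is a gadget $\mathrm{Ver}(g,h;x,y)$ of Syncs and one LossySync with the following properties.*

1. *It forces $100\varepsilon<h$ and the existence of an integer $k\ge1$ with*
$$|x-kg|\le4k\varepsilon,\qquad|y-kh|\le4k\varepsilon,\qquad kh<g .$$
2. *It accepts if $100\varepsilon<h$, $x=kg$ and $y=kh$, for an integer $k\ge1$ with $100kh<g$.*

*Proof.* *Construction.* Take a new input port $J$ holding $0$, with a LossySync to an otherwise unused port. Take new ports $P,R$, wires $J\Rightarrow P\Rightarrow R$, and loops at $P$ and $R$. Call the delays of these loops $b$ and $c$.

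Impose $100\varepsilon<h$ and $100h<g$. Take a two-mark $1$-ruler $N$ with distance greater than $2g/3$, and put the test $0110$ on $J\oplus N$. By Lemma 11, locate two right ends of $P$ at $0$ and $g$, and six ends of $R$ as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| kind | right | right | right | left | right | left |
| $\lambda_j$ | $0$ | $g+h$ | $2g+2h$ | $9g/4$ | $2g+2h+x+y$ | $9g/4+x$ |

In any run, $J$ is occupied during an interval $[0,w]$, where $w$ may be infinite. Up to translations, the pulses of $P$ and of $R$ are
$$b\mathbb N+[0,w]\qquad\text{and}\qquad H=S+[0,w],\quad\text{where }S=b\mathbb N+c\mathbb N .$$

*Forcing.* The test $0110$ gives $w>2g/3$. Since $P$ and $R$ have right ends, $w$ is finite and $b,c>w$. The two located ends of $P$ differ by a multiple of $b$ that is less than $g+\varepsilon<2b$. So they differ by $b$, and $|b-g|<\varepsilon$.

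Let $e_1,\dots,e_6$ be the located ends of $H$. For $j\le3$ we have $e_j=\sigma_j+w$, where $\sigma_j\in S$ and $S$ has no element in $(\sigma_j,\sigma_j+w]$. For $j=2,3$, the number $\sigma_j-b-\sigma_{j-1}$ is within $2\varepsilon$ of $h$, so it lies in $(0,w]$. Hence $\sigma_j-b\notin S$, and $\sigma_j$ is a multiple of $c$.

As $0<\sigma_3-\sigma_2<g+h+\varepsilon<2c$, we get $c=\sigma_3-\sigma_2$. Thus $\theta=c-b$ satisfies $|\theta-h|<2\varepsilon$ and $0<\theta\le w$. Since $S=\{nb+i\theta:0\le i\le n\}$, it follows that
$$H=\bigcup_{n\ge0}\,[\,nb,\ nc+w\,].$$
Every gap of $H$ therefore lies between a right end $nc+w$ and a left end $(n+1)b$, for some index $n$ with $n\theta<b-w$.

Every maximal interval of $H$ has length at least $w$, while $e_4-e_3$ and $e_6-e_5$ are less than $g/4+\varepsilon<w$. So $e_3,e_4$ bound a single gap, of index $n$, and $e_5,e_6$ bound a single gap, of index $n'>n$.

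Put $k=n'-n$. Then $kb=e_6-e_4$ is within $\varepsilon$ of $x$, and $kc=e_5-e_3$ is within $\varepsilon$ of $x+y$. Hence
$$|x-kg|<(k+1)\varepsilon,\qquad |y-kh|\le|y-k\theta|+k|\theta-h|<(2k+2)\varepsilon .$$
Finally, $kh<2k\theta\le2n'\theta<2(b-w)<g$.

*Acceptance.* Take $b=g$, $c=g+h$ and $w=3g/4$. Since $(k+2)h<g/4$, the gaps of indices $0,\dots,k+2$ exist. The points
$$w,\quad c+w,\quad 2c+w,\quad 3b,\quad (k+2)c+w,\quad (k+3)b$$
are ends of $H$ with exactly the required kinds and offsets. The port $P$ has right ends at distance $g$, and the ruler $N$ can be placed strictly inside $[0,w]$. ∎

The errors in Lemma 12 grow with $k$. The bound $kh<g$ keeps them small enough to recover exact arithmetic.

**Lemma 13.** *The existence of a success is $\Sigma^0_1$-hard for experiments of Syncs and LossySyncs.*

*Proof.* Take a product system. With auxiliary unknowns, replace each equation $xy=z$ by $z+(101y)y=(x+101y)y$. We may thus assume that every solution satisfies $x>100y$ for each equation $xy=z$ of the system.

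Take variables $\varepsilon,h,u$. For each unknown $x$, take variables $X_x,Y_x$ and the gadget $\mathrm{Ver}(u,h;X_x,Y_x)$. Translate the equations as follows:

- $x=1$ becomes $X_x<3u/2$;
- $x+y=z$ becomes $|X_x+X_y-X_z|<u/2$;
- $xy=z$ becomes $\mathrm{Ver}(X_x,u;X_z,X_y)$.

Given a solution $(k_x)$, put $\varepsilon=1$, $h=101$, $u=101h\max_x k_x$, $X_x=k_xu$ and $Y_x=k_xh$. All gadgets accept.

Conversely, consider a success, and put $\eta=4\varepsilon/u$ and $\xi_x=X_x/u$. The gadget of the unknown $x$ gives a positive integer $k_x<u/h$ with
$$|\xi_x-k_x|\le k_x\eta<1/25 .$$
In particular $\eta<1/25$. The inequalities then show that the $k_x$ satisfy all equations $x=1$ and $x+y=z$.

For an equation $xy=z$, its gadget gives an integer $k\ge1$ with
$$|\xi_y-k|\le k\eta,\qquad|\xi_z-k\xi_x|\le k\eta .$$
From $k(1-\eta)\le k_y(1+\eta)$ we get $k\le2k_y$. So $|k-k_y|\le3k_y\eta<1$, and $k=k_y$.

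It follows that $|\xi_z-k_xk_y|\le2k_xk_y\eta$. From $k_xk_y(1-2\eta)\le k_z(1+\eta)$ we get $k_xk_y\le2k_z$. So $|k_z-k_xk_y|\le5k_z\eta<1$, and $k_z=k_xk_y$. Hence $(k_x)$ solves the system. ∎

**Theorem 3 (Classification of robust safety).** *Let $\mathcal C$ be a set of canonical connector types that contains Sync. Consider circuits over $\mathcal C$ with initial data at input ports.*

1. *If $\mathcal C$ contains LossySync, SyncDrain or AsyncDrain, robustness of safety formulae is $\Pi^0_1$-complete.*
2. *Otherwise it is decidable for all such circuits in which no constant Transform lies on a directed cycle.*

*Proof.* Robustness is in $\Pi^0_1$, and hardness in (1) follows from Lemmas 5, 10 and 13. Part (2) is Theorem 2. ∎

## 5 Conclusions and Further Work

A ReLo verdict concerns one drawing of a connector. This work studied when a verdict can be certified for all drawings. For possibility formulae no algorithm can do so, even with Syncs alone. For safety formulae, subject to the proviso on constant Transforms, an algorithm exists exactly for the sets of connectors that omit LossySync and both drains. Since the verdict of a single drawing is computable, the negative results also show that one cannot decide whether all drawings agree.

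Three questions remain open.

- **Constant Transforms on cycles.** Lemma 3 fails for them. Two loops that apply the two constant functions can be traversed in either order, giving the same vector and different values.
- **Other initial markings.** Lemma 4 assumes that the initial data are at input ports, and does not cover data that start in buffers or at inner ports.
- **Complexity.** The arithmetic theory used in Theorem 2 is NEXP-complete [4], but the sentences produced here have a special form and may be easier.
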